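# Multiclass Calibration Functions from Two Elementary Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ávila Pires and Szepesvári (2016) lower-bound multiclass calibration functions by binary ones for three families of surrogate losses. We give a short proof of this reduction, using only linearity and convexity. For the decoupled background discrimination losses and for logistic regression, we average two class probabilities and obtain their results in full, with no convexity assumption in the first case. For the loss of Lee et al. (2004), we move score from one class to another. The bound they state for this loss is false with three classes. We give a counterexample and prove, under the same hypotheses, a corrected bound that is attained.

## 1 Introduction

A classifier is usually trained with a surrogate loss and judged by its probability of error. A *calibration function* converts a guarantee on the first into a guarantee on the second (Steinwart, 2007). With two classes, the best such function is typically an explicit quantity $\delta_{\mathrm{bin}}$ (Bartlett et al., 2006). With more classes, the best function $\delta_{\max}$ involves an optimization over score vectors and class distributions.

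The main result of Ávila Pires and Szepesvári (2016), henceforth APS, is that
$$\delta_{\max}(\varepsilon)\ge\delta_{\mathrm{bin}}(\varepsilon),\qquad\text{with equality for two classes.}\tag{1.1}$$
They state it in three theorems, one for each family of losses in their Sections 5.1–5.3. Their argument first rearranges a bad score vector until the predicted class ties with the most probable one, and then optimizes these two scores. It uses eight conditions and more than a dozen lemmas and propositions.

We show that the scores never need to be tied. For two of the families we tie the *probabilities* instead, which takes one line because the risk is linear in them. For the third family, convexity compares any pair of scores directly with a tied pair. The outcome is as follows.

- For decoupled losses, (1.1) holds under the hypotheses of APS, and convexity is not needed (Theorem 5.1).
- For logistic regression, (1.1) holds (Theorem 5.2).
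- For the loss of Lee et al., (1.1) is false under the hypotheses of APS (Proposition 5.4). It becomes true with $(2-\varepsilon)\,\delta_{\mathrm{bin}}(\varepsilon/(2-\varepsilon))$ on the right-hand side (Theorem 5.3). Their claims for two classes and for the hinge loss hold unchanged.

Sections 2 and 3 give definitions and discuss earlier work. The proof consists of Facts 3.1 and 3.2, the two lemmas of Section 4, and their application in Section 5. It uses no result of APS. Section 6 concludes, and the appendix contains complements that the proof does not need.

## 2 Preliminaries

**Risks.** There are $K\ge2$ classes, and $\Delta_K$ is the set of distributions over them. A score $s\in\mathcal S\subset\mathbb R^K$ predicts a class with the largest coordinate, and ties are resolved in the worst case. For a loss $L(s,y)$ and $p\in\Delta_K$, let
$$R(s,p)=\sum_y p_yL(s,y),\qquad H(p)=\inf_{s\in\mathcal S}R(s,p),\qquad \mathcal E(s,p)=R(s,p)-H(p),$$
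with $0\cdot\infty=0$. Each loss below is defined for every $K$, and we read $K$ from the length of $p$. We assume that $H$ is finite, as APS do in their Assumption 2.

**Surrogate losses.** The three families are the following.

1. *Decoupled background discrimination* (Zhang, 2004). Here $L(s,y)=\psi(s_y)+\sum_k\varphi(s_k)$ and $\mathcal S=I^K$, where $\psi$ and $\varphi$ are real functions on a nonempty set $I\subset\mathbb R$. One-versus-all is the case $\psi(t)=\varphi(-t)-\varphi(t)$.
2. *Logistic regression.* Here $L(s,y)=-s_y+\ln\sum_ke^{s_k}$ on $\mathbb R^K$, or $L(s,y)=-\ln s_y$ on $\Delta_K$.
3. *The loss of Lee et al. (2004).* Here $L(s,y)=\sum_{k\ne y}\varphi(s_k)$ on $\mathcal S_0=\{s:\sum_ks_k=0\}$, where $\varphi:\mathbb R\to\mathbb R$ is convex and bounded below.

## 3 Calibration functions

### 3.1 The maximum and the binary calibration function

Fix $\varepsilon\in(0,1]$. We call $(s,p,i,j)$ an *$\varepsilon$-mistake* if
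$$p_i=\max_kp_k,\qquad s_j=\max_ks_k,\qquad p_i-p_j\ge\varepsilon.$$
We then write $d=p_i-p_j$ and $m=p_i+p_j$, so that $\varepsilon\le d\le m\le1$. With $p^x=(\frac{1+x}2,\frac{1-x}2)$, the functions in (1.1) are
$$\delta_{\max}(\varepsilon)=\inf_{\varepsilon\text{-mistakes}}\mathcal E(s,p),\qquad\delta_{\mathrm{bin}}(x)=H(p^0)-H(p^x).$$

Two standard facts hold for all our losses.

**Fact 3.1.** *The function $\delta_{\mathrm{bin}}$ is non-negative and non-decreasing on $[0,1]$. For $x>0$, the map $a\mapsto a\,\delta_{\mathrm{bin}}(x/a)$ is non-increasing on $[x,\infty)$.*

*Proof.* The function $H$ is symmetric and is an infimum of linear functions. Hence $\delta_{\mathrm{bin}}$ is even, convex and zero at the origin. Both claims follow from the resulting inequality $0\le\delta_{\mathrm{bin}}(\lambda z)\le\lambda\,\delta_{\mathrm{bin}}(z)$ for $\lambda,z\in[0,1]$. ∎

**Fact 3.2.** *If $K=2$ and $H(p^0)=\inf_{s:\,s_1=s_2}R(s,p^0)$, then $\delta_{\max}(\varepsilon)\le\delta_{\mathrm{bin}}(\varepsilon)$.*

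*Proof.* If $s_1=s_2$, then $(s,p^\varepsilon,1,2)$ is an $\varepsilon$-mistake and $R(s,p^\varepsilon)=R(s,p^0)$. ∎

### 3.2 Existing results

The formula for $\delta_{\mathrm{bin}}$ goes back to Bartlett et al. (2006) for margin losses and to Reid and Williamson (2009) for proper losses. Zhang (2004) bounds the one-versus-all excess risk through the midpoint gap of a concave function. That gap is the function $J$ of Section 5.1, and Lemma 4.1 is a general form of his bound. The bound in Lemma 4.2 is due to Ávila Pires et al. (2013), so only the proof is our contribution there.

Two later lines of work are close to ours. The first uses the Bregman divergence of $-H$. Nowak-Vila et al. (2019) express $\delta_{\max}$ as a divergence between sets and apply this to one-versus-all and logistic losses. Tan and Zhang (2020) treat proper scoring rules. This route needs a proper loss, or an invertible link to one, and leaves a divergence to be minimized.

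The second line perturbs the scores of classes $i$ and $j$, optimizes the perturbation, and then minimizes over the original scores and probabilities (Awasthi et al., 2022; Mao et al., 2023a,b). Theorem 3.1 of Mao et al. (2023a) includes the logistic bound. Mao et al. (2023b) also treat the loss of Lee et al., and their functions for the exponential and squared cases, $2-\sqrt{4-\varepsilon^2}$ and $\varepsilon^2/2$, equal $2\delta_{\mathrm{bin}}(\varepsilon/2)$. The rescaling in Theorem 5.3 is therefore already visible in their work.

The idea of changing only two coordinates belongs to these papers and to APS. What our proof removes is the search for the worst score vector. It also needs no link function, smoothness or existence of minimizers.

## 4 A direct reduction to two classes

The general reduction lemma in Section 4 of APS is conditional. Its hypotheses say, in order, that the worst mistake may be taken with $s_i=s_j$, that changing these two scores gains at least a certain two-class quantity, and that this quantity is at least $\zeta(d)$ for a non-decreasing $\zeta$. Chaining them gives $\delta_{\max}(\varepsilon)\ge\zeta(\varepsilon)$, so the work lies in verifying them. We replace that scheme with two lemmas.

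The first lemma moves probability from class $i$ to class $j$.

**Lemma 4.1.** *Let $(s,p,i,j)$ be an $\varepsilon$-mistake with $L(s,j)\le L(s,i)$. Let $\bar p$ be obtained from $p$ by replacing both $p_i$ and $p_j$ with $m/2$. Then*
$$\mathcal E(s,p)\ge H(\bar p)-H(p).$$

*Proof.* We have $R(s,p)=R(s,\bar p)+\frac d2\big(L(s,i)-L(s,j)\big)\ge H(\bar p)$. ∎

Since $s_j\ge s_i$, the hypothesis holds for both forms of the logistic loss, and for decoupled losses with $\psi$ non-increasing.

The second lemma moves score from class $j$ to class $i$. For the loss of Lee et al., define
$$G_\theta(p_i,p_j)=\sup_{u\in\mathbb R}\Big\{(1-p_i)\big[\varphi(\theta)-\varphi(\theta+u)\big]+(1-p_j)\big[\varphi(\theta)-\varphi(\theta-u)\big]\Big\}.\tag{4.1}$$

**Lemma 4.2.** *For the loss of Lee et al., every $\varepsilon$-mistake satisfies*
$$\mathcal E(s,p)\ge\inf_{t\ge0}G_t(p_i,p_j).$$

*Proof.* Take $\theta=s_j$, which is non-negative because the scores sum to zero. Let $g(u)$ be the expression in braces in (4.1). For $u\ge0$, adding $u$ to $s_i$ and subtracting it from $s_j$ gives another score in $\mathcal S_0$. Hence
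$$\mathcal E(s,p)\ge(1-p_i)\big[\varphi(s_i)-\varphi(s_i+u)\big]+(1-p_j)\big[\varphi(\theta)-\varphi(\theta-u)\big]\ge g(u).$$
The last step holds because $s_i\le\theta$ and the increments of a convex function are non-decreasing.

Let $\gamma$ be a subgradient of $\varphi$ at $\theta$. If $\gamma\ge0$, then $g(u)\le d\gamma u\le0$ for $u<0$, and so $\mathcal E(s,p)\ge G_\theta$. If $\gamma<0$, then $\varphi\ge\varphi(\theta)$ to the left of $\theta$, so $\inf_{t\ge0}\varphi(t)=\inf\varphi$. Since $G_t\le2(\varphi(t)-\inf\varphi)$, we get $\inf_{t\ge0}G_t\le0\le\mathcal E(s,p)$. ∎

## 5 Case studies

### 5.1 Decoupled background discrimination

Let $r(t,q)=q\psi(t)+\varphi(t)$ and $V(q)=\inf_{t\in I}r(t,q)$. The coordinates of $s$ can be optimized separately, so $H(p)=\sum_kV(p_k)$, and $V$ is finite on $[0,1]$. Put
$$J(m,d)=2V\big(\tfrac m2\big)-V\big(\tfrac{m+d}2\big)-V\big(\tfrac{m-d}2\big),$$
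and note that $J(1,d)=\delta_{\mathrm{bin}}(d)$. The following is Condition 8 of APS, written out and restricted to the range we need.

**Condition A.** For all $0<d\le m\le1$,
$$J(m,d)=\sup_{a,b\in I}\ \inf_{\substack{t\in I:\\2\psi(t)\le\psi(a)+\psi(b)}}\Big\{2r\big(t,\tfrac m2\big)-r\big(a,\tfrac{m+d}2\big)-r\big(b,\tfrac{m-d}2\big)\Big\}.\tag{5.1}$$

Without the constraint on $t$, (5.1) is just the definition of $J$.

**Theorem 5.1.** *If $\psi$ is non-increasing and Condition A holds, then $\delta_{\max}(\varepsilon)\ge\delta_{\mathrm{bin}}(\varepsilon)$, with equality when $K=2$.*

*Proof.* The expression in braces in (5.1) is affine in $m$. Its slope is $\psi(t)-\frac12(\psi(a)+\psi(b))$, which the constraint makes non-positive. Raising $m$ to $1$ and then dropping the constraint can therefore only lower the right-hand side. Thus
$$J(m,d)\ge J(1,d)\qquad\text{for all }0<d\le m\le1.\tag{5.2}$$
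By Lemma 4.1 and Fact 3.1, every $\varepsilon$-mistake satisfies
$$\mathcal E(s,p)\ge H(\bar p)-H(p)=J(m,d)\ge\delta_{\mathrm{bin}}(d)\ge\delta_{\mathrm{bin}}(\varepsilon).$$
Fact 3.2 gives the equality, since $H(p^0)=2V(\frac12)=\inf_tR((t,t),p^0)$. ∎

The corresponding theorem of APS prints "non-decreasing" for $\psi$. This is a misprint, as the lemmas it invokes and all their examples have $\psi$ non-increasing.

### 5.2 Logistic regression

**Theorem 5.2.** *For either form of the logistic loss, $\delta_{\max}(\varepsilon)\ge\delta_{\mathrm{bin}}(\varepsilon)$, with equality when $K=2$.*

*Proof.* By Gibbs' inequality, $H(p)=-\sum_kp_k\ln p_k$. Hence $\delta_{\mathrm{bin}}(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)$. Lemma 4.1 and Fact 3.1 give
$$\mathcal E(s,p)\ge p_i\ln\frac{2p_i}m+p_j\ln\frac{2p_j}m=m\,\delta_{\mathrm{bin}}\Big(\frac dm\Big)\ge\delta_{\mathrm{bin}}(d)\ge\delta_{\mathrm{bin}}(\varepsilon).$$
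Fact 3.2 applies because $s=(\frac12,\frac12)$ attains $H(p^0)=\ln2$. ∎

### 5.3 The sum-to-zero loss

With two classes, the loss of Lee et al. has
$$R((u,-u),p^x)=\tfrac{1-x}2\,\varphi(u)+\tfrac{1+x}2\,\varphi(-u),\qquad H(p^0)=\varphi(0),\tag{5.3}$$
where the second identity follows from convexity. On the range we need, Condition 7 of APS therefore reads as follows.

**Condition B.** For all $p_1,p_2\ge0$ with $p_1+p_2\le1$, we have $\inf_{\theta\ge0}G_\theta(p_1,p_2)=G_0(p_1,p_2)$.

This identity holds for $\varphi(t)=(1+t)_+$, $(1+t)^2$ and $e^t$, with no restriction on $p_1+p_2$. Indeed, $G_0\ge0$, and $G_\theta$ equals $(1+\theta)G_0$, $(1+\theta)^2G_0$ and $e^\theta G_0$, respectively.

**Theorem 5.3.** *For the loss of Lee et al., Condition B implies*
$$\delta_{\max}(\varepsilon)\ge(2-\varepsilon)\,\delta_{\mathrm{bin}}\Big(\frac\varepsilon{2-\varepsilon}\Big).\tag{5.4}$$
*When $K=2$, it implies $\delta_{\max}(\varepsilon)=\delta_{\mathrm{bin}}(\varepsilon)$.*

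*Proof.* Given an $\varepsilon$-mistake, let $a=2-m\in[1,2-\varepsilon]$. The weights in (4.1) are $1-p_i=\frac{a-d}2$ and $1-p_j=\frac{a+d}2$. By Lemma 4.2, Condition B, (5.3) and Fact 3.1,
$$\mathcal E(s,p)\ge G_0(p_i,p_j)=a\,\delta_{\mathrm{bin}}\Big(\frac da\Big)\ge a\,\delta_{\mathrm{bin}}\Big(\frac\varepsilon a\Big)\ge(2-\varepsilon)\,\delta_{\mathrm{bin}}\Big(\frac\varepsilon{2-\varepsilon}\Big).$$
If $K=2$, then $a=1$ and the chain gives $\mathcal E(s,p)\ge\delta_{\mathrm{bin}}(\varepsilon)$. Fact 3.2 applies because $s=0$ attains $H(p^0)$. ∎

For the hinge loss, $\delta_{\mathrm{bin}}(x)=x$, so (5.4) is exactly (1.1). In general the rescaling cannot be removed.

**Proposition 5.4.** *Let $\varphi(t)=(1+t)^2$, which satisfies the hypotheses of APS.*

1. *For $K=3$, we have $\delta_{\max}(\frac12)\le\frac15<\frac14=\delta_{\mathrm{bin}}(\frac12)$.*
2. *For every $K\ge3$, equality holds in (5.4) at some $\varepsilon\in(0,1)$.*

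*Proof.* Here $R(s,p)=\sum_k(1-p_k)(1+s_k)^2$ and $\sum_k(1+s_k)=K$. When all $p_k<1$, the Cauchy–Schwarz inequality and its equality case give
$$H(p)=\frac{K^2}{\sum_k(1-p_k)^{-1}}.$$
In particular, $\delta_{\mathrm{bin}}(x)=x^2$. The score $s=0$ has risk $K-1$ and may predict any class.

For the first claim, take $p=(\frac12,\frac12,0)$ and $j=3$. Then $\mathcal E(0,p)=2-\frac95=\frac15$.

For the second, choose $\varepsilon\in(0,1)$ with $(K-2)\varepsilon=(1-\varepsilon)(2-\varepsilon)$. Let $q=\varepsilon/(2-\varepsilon)\le\varepsilon$, $p=(\varepsilon,0,q,\dots,q)\in\Delta_K$ and $j=2$. Since $\frac1{1-\varepsilon}+1=\frac2{1-q}$, we have $H(p)=K(1-q)$. Therefore
$$\mathcal E(0,p)=Kq-1=2q-\varepsilon=\frac{\varepsilon^2}{2-\varepsilon},$$
which is the right-hand side of (5.4). ∎

The counterexample does not depend on ties, since $s=(-\eta,-\eta,2\eta)$ also violates (1.1) for small $\eta>0$. The gap in APS is in the verification of their Condition 4 for this loss, where the calculation ends at $p^{\varepsilon/2}$ although $p^\varepsilon$ is required. By Fact 3.1, our bound (5.4) is at least twice the quantity $\delta_{\mathrm{bin}}(\varepsilon/2)$ reached there.

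## 6 Conclusion

The reduction from multiclass to binary calibration rests on two comparisons. Moving probability toward a class with smaller loss does not increase the risk. Under a convex penalty, raising a low score costs no more than raising the top score. These give the results of APS for decoupled and logistic losses, and a corrected result for the loss of Lee et al.

Lemma 4.1 also applies to coupled losses $\psi(s_y)+F(\sum_k\varphi(s_k))$ with $\psi$ non-increasing, whatever $F$ and the score set are. For such losses, what remains is to estimate $H(\bar p)-H(p)$.

## A Additional proofs

### A.1 The exact hypothesis for decoupled losses

APS ask whether their Condition 8 can be relaxed. Theorem 5.1 uses it only through (5.2), and no further relaxation is possible.

**Proposition A.1.** *For a decoupled loss with $\psi$ non-increasing, (1.1) holds for all $K$ and $\varepsilon$ if and only if (5.2) holds.*

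*Proof.* Only necessity remains. Given $0<\varepsilon\le m\le1$, take $K\ge\max\{3,2/m\}$. Set $x=m/2$ and $q=(1-m)/(K-2)\le x$. For $\eta>0$, choose $t,t'\in I$ with
$$r(t,x)+r(t',q)\le V(x)+V(q)+\eta.$$
Exchanging $t$ and $t'$ changes the left-hand side by $(x-q)(\psi(t')-\psi(t))$, so we may assume $t\ge t'$. Then $s=(t,t,t',\dots,t')$ and $p=(\frac{m+\varepsilon}2,\frac{m-\varepsilon}2,q,\dots,q)$ form an $\varepsilon$-mistake with $i=1$ and $j=2$. Hence (1.1) gives
$$J(1,\varepsilon)\le\mathcal E(s,p)\le J(m,\varepsilon)+K\eta.$$
Let $\eta\to0$. ∎

Inequality (5.2) can be checked directly for the losses in Table 4 of APS. We have $\partial J/\partial m\le0$ whenever
$$2V'(x)\le V'(x+h)+V'(x-h)\qquad\text{for }0<h<x\le\tfrac12.$$
In all rows but one, $V'(q)$ is convex. It is affine, or $-\ln q$, or $-q^{a/(1-a)}/a$ with $0<a\le\frac12$, or $-q^{1/(a-1)}$ with $a\ge2$. In the remaining row, $V'(q)=\ln\frac{1-q}q$, and the required inequality reduces to $h^2/(1-x)^2\le h^2/x^2$.

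### A.2 From calibration functions to risk bounds

Let $\delta:[0,1]\to[0,\infty)$ be convex, with $\delta(0)=0$ and $\delta\le\delta_{\max}$. Let $h$ be a score function, $g$ its classifier, $g^*$ the Bayes classifier, and $p(X)$ the conditional class distribution. Put $D=p_{g^*(X)}(X)-p_{g(X)}(X)$, so that $\rho=\mathbb E D$ is the excess risk of $g$.

Suppose that $\rho>0$ and that $\pi=\mathbb P\{g(X)\ne g^*(X)\}\le c\rho^\alpha$. This is the Mammen–Tsybakov condition, and it always holds with $c=1$ and $\alpha=0$. Jensen's inequality on the event $\{g(X)\ne g^*(X)\}$, followed by the scaling argument of Fact 3.1, gives
$$\mathbb E\,\mathcal E(h(X),p(X))\ge\mathbb E\,\delta(D)\ge\pi\,\delta\Big(\frac\rho\pi\Big)\ge c\rho^\alpha\,\delta\Big(\frac{\rho^{1-\alpha}}c\Big).$$
This is the low-noise bound of Bartlett et al. (2006) and APS, with $c$ in place of $2c$ in the denominator. See Mao et al. (2024) for related bounds.
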